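\documentclass[a4paper,11pt,oneside]{amsart}
\usepackage[textheight=24cm,textwidth=16cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb}

\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\PLR}{\mathrm{PLR}}
\newcommand{\pval}{p_{\mathrm{val}}}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title[Proper priors and the Posterior distribution of the LR]
{How close can a proper prior bring the Posterior distribution of the Likelihood Ratio to a p-value?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Smith and Ferrari showed that in invariant models the Posterior distribution of the Likelihood Ratio (PLR) equals a p-value, for every dataset and every null value. Their prior is the right Haar measure, which is improper unless the group is compact. We determine how much of this equality a proper prior can retain, the error being measured uniformly in the dataset and in the null value.

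In the normal linear model with $n$ observations, $r$ regressors and unknown variance, the infimum of the error over all proper priors is at most the error of Jeffreys' prior, the \emph{left} Haar measure. The ratio of the two tends to one as $n\to\infty$, uniformly in $1\le r<n$. This holds for the likelihood ratio test of a simple hypothesis and for the $F$ test. The error is of order $r^{3/2}/n$, with explicit constants, when $r=o(n^{2/3})$, and it tends to $1$ when $r/n^{2/3}\to\infty$. For fixed $r$ we also obtain the first-order size of the largest Buehler--Feddersen bias of the $t$ and $F$ confidence regions.

For a connected Lie group the question is decided by volume growth. With polynomial growth, the infimum is $0$ in every invariant model with a continuous likelihood law and an exponential moment. Otherwise it is arbitrarily close to $1$ in some such models.
\end{abstract}

\maketitle

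\section{Introduction}

\subsection{The PLR and the p-value}

Consider the test of $\mathrm H_0:\theta=\theta_0$ against an unrestricted alternative, under which $\theta$ has prior $\pi$. Dempster (1974) proposed to report the posterior probability that $\theta$ explains the dataset $x$ at least as well as $\theta_0$:
\[
\PLR_\pi(x,\theta_0)=\Pr\big(p(x|\theta_0)\le p(x|\theta)\,\big|\,x\big).
\]
He observed that it coincides with a p-value for a normal mean under the flat prior. Aitkin (1997) added a nuisance parameter, held at the same value in both likelihoods, and recovered the $t$ test. Smith and Ferrari (2014) proved the coincidence whenever the parameter and a sufficient statistic both range over a group $\G$ that leaves the model invariant, and $\pi$ is the right Haar measure. Their result is a counterpart for tests of the theorem of Stein (1965) on credible and confidence regions.

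In the cases studied here there is a pivot $T(x,\theta)$, with a continuous sampling distribution function $F$, such that
\[
\PLR_\pi(x,\theta_0)=F_x^\pi\big(T(x,\theta_0)\big),\qquad
\pval(x,\theta_0)=F\big(T(x,\theta_0)\big),
\]
where $F_x^\pi(w)=\Pr(T(x,\theta)\le w\,|\,x)$. As in Smith and Ferrari, $\pval$ is one minus the usual p-value, so that large values of both quantities speak against $\mathrm H_0$. Their theorem says that $F_x^\pi=F$ for the right Haar prior.

\subsection{The gap of a prior}

We measure the failure of this identity by the \emph{gap}
\begin{equation}\label{gap}
\kappa(\pi)=\operatorname*{ess\,sup}_x\ \sup_{\theta_0}\big|\PLR_\pi(x,\theta_0)-\pval(x,\theta_0)\big|
=\operatorname*{ess\,sup}_x\ \sup_w|F_x^\pi(w)-F(w)|.
\end{equation}
The essential supremum refers to the marginal law of $x$. The two expressions agree because both distribution functions are monotone and $\pval(x,\cdot)$ has dense range in $[0,1]$. Our object is
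\[
\kappa^*=\inf\{\kappa(\pi):\ \pi\text{ is a probability measure}\}.
\]
The prior may depend on the model and on the sample size, and no regularity is imposed on it. The same prior is used for all null values.

\subsection{Questions addressed here}

Smith and Ferrari present the PLR as a way out of the paradox of Lindley (1957), in which diffuse proper priors drive the Bayes factor away from the p-value. Their exact result, however, uses an improper prior. Two other properties that they discuss, the representation of the Bayes factor as a posterior mean and a Bayesian Neyman--Pearson lemma, need a proper one. It is therefore natural to ask whether their theorem can be extended, at least approximately, to proper priors. This is the question whether $\kappa^*=0$.

Section \ref{sec_lin} finds $\kappa^*$ in the normal linear model, to first order and for every number of regressors. Section \ref{sec_group} identifies the connected Lie groups for which the extension is always possible. Section \ref{sec_conc} discusses the scope of the results. The main proofs are in the appendices.

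\section{The best proper prior in the normal linear model}\label{sec_lin}

\subsection{Previous comparisons of Haar and proper posteriors}

Right Haar posteriors are limits of proper posteriors in prior predictive probability when the group is amenable (Stone, 1970). The group of the linear model is amenable, so there is no obstruction in this average sense. Other modes of convergence are studied by Bioche and Druilhet (2016).

Uniformity in the data is tied to the theory of relevant subsets. Buehler and Feddersen (1963) and Brown (1967) found sets of data on which the conditional coverage of Student's interval exceeds its nominal level by a fixed amount, whatever the parameter. Olshen (1973) studied the conditional level of the $F$ test, and Goutis and Casella (1992) used the phenomenon to improve the reported confidence of the $t$ interval. The link with proper priors is developed by Pierce (1973) and Robinson (1979); see also M\"uller and Norets (2016). We use it in the following classical form.

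\begin{lemma}\label{lem_bet}
Let $\varphi\ge0$ be a bounded function of the data, with $\E_\theta\varphi>0$ and
\[
\E_\theta\big[\varphi(X)\one\{T(X,\theta)\le w\}\big]\ge\ell\,\E_\theta\varphi(X)\qquad\text{for all }\theta .
\]
Then, for every proper $\pi$, $F_x^\pi(w)\ge\ell$ on a set of positive marginal probability. In particular $\kappa^*\ge\ell-F(w)$.
\end{lemma}

\begin{proof}
Integrating against $\pi$ and conditioning on $X$ gives $\E[\varphi(X)(F_X^\pi(w)-\ell)]\ge0$.
\end{proof}

The examples of Brown thus imply that $\kappa^*>0$ for the $t$ test. We know of no earlier determination of its size, or of its dependence on the dimension.

\subsection{New result}

Let the observation vector $y$ have law $\mathcal N(A\beta,\sigma^2I_n)$, where $A$ is an $n\times r$ matrix of rank $r$ and $1\le r<n$. After a linear change of $\beta$ we may assume $A^\top A=nI_r$. Write $\theta=(\beta,\sigma)$, let $x=(b,s)$ be its maximum likelihood estimate, and put
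\[
N=\sqrt n\,(b-\beta)/\sigma,\qquad V=s^2/\sigma^2 .
\]
We treat two pivots:
\[
W=\log\frac{p(y|b,s)}{p(y|\beta,\sigma)}=\frac{|N|^2}2+\frac n2\,(V-1-\log V),
\qquad
R=\frac{|b-\beta|^2}{s^2}=\frac{|N|^2}{nV}.
\]
The choice $T=W$ gives Dempster's PLR for $\theta=\theta_0$. The p-value of Smith and Ferrari is then that of the likelihood ratio test. The choice $T=R$ gives Aitkin's PLR for $\beta=\beta_0$, with $\sigma$ as nuisance parameter, and the p-value of the $F$ test.

For real $m>0$, let $Q_m$ be the law under which $N\sim\mathcal N(0,I_r)$ and $nV\sim\chi^2_m$ are independent, and set $F_m(w)=Q_m(T\le w)$. The sampling law of $(N,V)$ is $Q_{n-r}$, so $F=F_{n-r}$. Under the prior $\sigma^{-1-c}d\beta\,d\sigma$, the posterior law of $(N,V)$ is $Q_{n-r+c}$ for every $x$. The right Haar prior is the case $c=0$. The case $c=r$ is the left Haar measure, which is also Jeffreys' prior, the square root of the determinant of the full Fisher information. Its gap is
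\[
\kappa_J=\sup_w|F_n(w)-F_{n-r}(w)|.
\]
Write $\Phi$ for the standard normal distribution function, and
\[
\delta=\frac{r^{3/2}}n,\qquad c(k)=\frac{k^ke^{-k}}{\Gamma(k+1)} .
\]

\begin{theorem}\label{th_lin}
Let $T=W$ or $T=R$.
\begin{enumerate}
\item For all $1\le r<n$, $\kappa^*\le\kappa_J$.
\item As $n\to\infty$, $\kappa^*/\kappa_J\to1$ uniformly in $1\le r<n$.
\item If $n\to\infty$ and $r=r(n)$, then $\kappa^*$ behaves as follows.
\[
\renewcommand{\arraystretch}{2}
\begin{array}{l|c|c}
 & T=W & T=R\\ \hline
\delta\to0 & \sim\dfrac{r(r+2)}{4n}\,c\Big(\dfrac{r+1}2\Big) & \sim\dfrac{r^2}{2n}\,c\Big(\dfrac r2\Big)\\
\delta\to\delta_0\in(0,\infty) & \to2\Phi\Big(\dfrac{\delta_0}{4\sqrt2}\Big)-1 & \to2\Phi\Big(\dfrac{\delta_0}{2\sqrt2}\Big)-1\\
\delta\to\infty & \to1 & \to1
\end{array}
\]
\end{enumerate}
\end{theorem}

Thus the right Haar prior has no gap, but the best approximation that proper priors can give is asymptotically only as good as the left Haar prior.

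\begin{corollary}
There are proper priors with $\kappa(\pi_n)\to0$ if and only if $r=o(n^{2/3})$. If $r/n^{2/3}\to\infty$, then for any sequence of proper priors there are datasets and null values for which $\PLR\to1$ while $\pval\to0$.
\end{corollary}

The first statement follows from the table, and the second is what Appendix 4 proves. In the second case the PLR rejects with near certainty a hypothesis whose usual p-value is close to one. This is a disagreement as extreme as Lindley's, in the opposite direction.

\subsection{Examples and outline of the proof}

For a single normal sample with unknown mean and variance, $r=1$. The theorem gives $\kappa^*\sim3/(4en)$ for the likelihood ratio test and $\kappa^*\sim1/(n\sqrt{2\pi e})$ for the $t$ test. If the variance is known, as in Dempster's example, then $\kappa^*=0$ by Theorem \ref{th_group} below.

The upper bound comes from a proper prior that passes very slowly from the left Haar form, where $|\beta|/\sigma$ is moderate, to nearly the right Haar form, where it is large. For bounded $\delta$, the lower bounds apply Lemma \ref{lem_bet} to
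\begin{equation}\label{select}
\varphi(x)=\Big(1+\frac{|b|^2}{2s^2}\Big)^{-(r+2)/2}\quad(T=W),\qquad
\varphi_M(x)=\Big(1+\frac{|b|^2}{2Ms^2}\Big)^{-Mr}\quad(T=R),
\end{equation}
with $M$ large. The unbounded weight $s^r$ would turn $Q_{n-r}$ exactly into $Q_n$. The bounded weights \eqref{select} have asymptotically at least the same effect on the pivot, whatever $\theta$ is. Indeed $\varphi/s^r$ is the Poisson kernel of an operator which, to first order, preserves averages over the level sets of $W$. Similarly, $\varphi_M/s^r$ approximates a heat kernel. For $\delta\to\infty$ we work instead near a maximum of the marginal likelihood, normalized by the maximized likelihood.

The exponent $2/3$ is familiar from the validity of $\chi^2$ approximations (Portnoy, 1988). Here the p-value is exact, and the threshold is a limitation on all proper priors.

\subsection{Connection to relevant subsets}

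Let $\{\beta:R\le w_n\}$ be the $F$ confidence region of level $1-\alpha$. Call a \emph{selection} any function of the data with values in $[0,1]$ that is not almost everywhere zero. Define the largest bias that a selection can guarantee by
\[
B_n=\sup_\varphi\ \inf_\theta\ \frac{\E_\theta[\varphi\,\one\{R\le w_n\}]}{\E_\theta\varphi}-(1-\alpha).
\]

\begin{corollary}\label{cor_rel}
For all $1\le r<n$, $B_n\le Q_n(R\le w_n)-(1-\alpha)$. For fixed $r$ and $\alpha\in(0,1)$, with $q$ the $1-\alpha$ quantile of $\chi^2_r$,
\[
nB_n\longrightarrow\frac{r\,(q/2)^{r/2}e^{-q/2}}{\Gamma(r/2)} .
\]
\end{corollary}

For Student's interval the limit is $z\Phi'(z)$, where $z=\Phi^{-1}(1-\alpha/2)$. In the original setting of Buehler and Feddersen, $n=2$ and $\alpha=1/2$, no selection can guarantee a conditional coverage above $1/\sqrt2$.

\section{Proper priors on a general group}\label{sec_group}

Let $\G$ be a connected Lie group of positive dimension. Write $|g|$ for the word length relative to a compact symmetric neighbourhood of the identity. The group has \emph{polynomial growth} if the Haar measure of $\{|g|\le j\}$ is bounded by a polynomial in $j$.

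In the frame of Smith and Ferrari, $X=\theta Z$, where $\theta\in\G$ and $Z$ has a density $q$ with respect to left Haar measure. The likelihood is $q(\theta^{-1}x)$, and we take $T=-q(\theta^{-1}x)$. Call the model \emph{regular} if $q(Z)$ has a continuous distribution function and $\E e^{a|Z|}<\infty$ for some $a>0$.

\begin{theorem}\label{th_group}
If $\G$ has polynomial growth, then $\kappa^*=0$ in every regular model. Otherwise, for every $\varepsilon>0$ there is a regular model, with $q$ bounded and compactly supported, in which $\kappa(\pi)\ge1-\varepsilon$ for every proper prior $\pi$.
\end{theorem}

The first case contains the compact, abelian and nilpotent groups, and the groups of Euclidean motions. The second contains the location--scale group, although it is amenable. The uniform criterion therefore separates groups differently from the criterion of Stone.

\section{Concluding discussion}\label{sec_conc}

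For connected Lie groups, the theorem of Smith and Ferrari extends approximately to proper priors in all regular models exactly when the group has polynomial growth. In the normal linear model, the cost of a proper prior is asymptotically the cost of using the left Haar measure in place of the right one. It is small when $r=o(n^{2/3})$ and maximal when $r/n^{2/3}\to\infty$.

The lower bounds concern the worst dataset and the worst null value, which matches the form of the original identity. They do not say that the offending datasets have large prior predictive probability, and they do not apply to a prior that is chosen anew for each null value. Part (2) of Theorem \ref{th_lin} is asymptotic: we have not determined whether $\kappa^*=\kappa_J$ at finite $n$.

\appendix

\section*{Appendix 1: The upper bound in Theorem \ref{th_lin}}

Throughout the appendices, $C$ and the constants in $O(\cdot)$ are absolute unless a dependence is indicated.

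\begin{lemma}\label{lem_mono}
For $T=W$ or $T=R$ and every $w$, $F_m(w)$ is nondecreasing in $m\in(0,n]$.
\end{lemma}

\begin{proof}
For $R$ this is the stochastic ordering of $\chi^2$ laws. For $W$, condition on $N$. It suffices to treat $f(m)=Q_m(V\in I)$, where $I=\{v:v-\log v\le a\}$ and $a>1$.

Let $p_m$ be the density of $V$ under $Q_m$. We have
\[
p_{n+2}(v)-p_n(v)=(v-1)p_n(v)=-\tfrac2n\,(vp_n(v))',
\]
and $vp_n(v)$ takes the same value at both ends of $I$. Hence $f(n+2)=f(n)$.

Next we use a variation diminishing argument (Karlin, 1968). Let $m_1<m_2<m_3$. Choose $a_1,a_3>0$ so that $(a_1p_{m_1}+a_3p_{m_3})/p_{m_2}$ equals $1$ at both ends of $I$. This is possible because the ratio is a combination of a negative and a positive power of $v$. It is strictly convex in $\log v$, so $p_{m_2}-a_1p_{m_1}-a_3p_{m_3}$ is positive inside $I$ and negative outside. Integrating against $\one_I-\min\{f(m_1),f(m_3)\}$ gives
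\[
f(m_2)>\min\{f(m_1),f(m_3)\}.
\]
The triple $(m,n,n+2)$ shows that $f(m)<f(n)$ for $m<n$. The triple $(m,m',n)$ then shows that $f(m)<f(m')$ for $m<m'<n$.
\end{proof}

For $0<\eta\le1/4$, let $g(0)=0$ and $g'(\rho)=\min(\eta\rho,r+\eta)$ for $\rho\ge0$. Put $\rho(t)=\frac12\log(1+|t|^2)$ and
\[
\pi_\eta(d\theta)\propto\exp\big\{-g(\rho(\beta/\sigma))-\eta|\log\sigma|\big\}\,\frac{d\beta\,d\sigma}{\sigma^{r+1}} .
\]
In the variable $t=\beta/\sigma$ the last factor is $dt\,d\sigma/\sigma$, and $e^{-g(\rho(t))}$ decays like $|t|^{-r-\eta}$. So $\pi_\eta$ is proper.

Put $\tau=b/s$, so that $\beta/\sigma=\tau\sqrt V-N/\sqrt n$. The posterior density of $(N,V)$ with respect to $Q_n$ is proportional to
\[
L=\exp\big\{g(\rho(\tau))-g\big(\rho(\tau\sqrt V-N/\sqrt n)\big)+\eta|\log s|-\eta|\log(s/\sqrt V)|\big\}.
\]
The function $\rho$ is $1$-Lipschitz, and $\rho(\tau\sqrt V)-\rho(\tau)$ lies between $0$ and $\frac12\log V$. Since $0\le g'\le r+\eta$, it follows that
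\[
L\le e^{(r+1)|N|}\big(V^{-(2r+1)/4}+V\big).
\]
The right side is $Q_n$-integrable because $r\le n-1$.

Take any sequence $\eta\to0$ and any datasets $x_\eta$. Along a subsequence, $g'(\rho(\tau))\to a\in[0,r]$. If $a>0$, then $|\tau|\to\infty$, so $\rho(\tau\sqrt V-N/\sqrt n)-\rho(\tau)\to\frac12\log V$. If $a=0$, we use only that this difference stays bounded. As $g'$ is $\eta$-Lipschitz, in both cases $L\to V^{-a/2}$ pointwise. By dominated convergence the posterior tends to $Q_{n-a}$ in total variation. Lemma \ref{lem_mono} now gives
\begin{equation}\label{upper}
F_{n-r}(w)-o(1)\le F_x^{\pi_\eta}(w)\le F_n(w)+o(1)\qquad(\eta\to0),
\end{equation}
uniformly in $x$ and $w$. This proves part (1).

\section*{Appendix 2: The pivot $W$ when $\delta$ is bounded}

We begin with an identity in the spirit of Stein's method. Let $\gamma$ be the standard Gaussian measure on $\R^d$, $d\ge2$, with generic point $Y$. Let $g_k$ be the density of the gamma law with shape $k$ and scale $1$. Note that $\max_w g_{k+1}(w)=c(k)$.

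\begin{lemma}\label{lem_stein}
For every radial Borel set $S\subset\R^d$ there is a radial function $K_S$, with $|K_S|\le C/\sqrt d$, such that
\[
\int(\one_S-\gamma(S))\,H\,d\gamma=-\int K_S\,\Delta H\,d\gamma
\]
for all $C^2$ functions $H$ with $H,\Delta H\in L^1(\gamma)$. If $S=\{|Y|^2/2\le w\}$, then $\int K_S\,d\gamma=\frac12g_{d/2+1}(w)$.
\end{lemma}

\begin{proof}
Let $\chi(\rho)\propto\rho^{d-1}e^{-\rho^2/2}$ be the density of $|Y|$, and put $B(\rho)=\int_0^\rho(\one_S-\gamma(S))\chi$. Since $B(\infty)=0$, $|B(\rho)|$ is bounded by both $\int_0^\rho\chi$ and $\int_\rho^\infty\chi$. Use the first bound if $\rho^2\le d$ and the second otherwise, and write the variable of integration as $\rho v$. By Stirling's formula,
\[
\frac{|B(\rho)|}{\chi(\rho)}\le\rho\int_0^\infty v^{d-1}e^{d(1-v^2)/2}\,dv\le\frac{C\rho}{\sqrt d}.
\]
Hence the function
\[
K_S(a)=e^{a^2/2}\int_a^\infty\frac{B(\rho)}{\chi(\rho)}\,e^{-\rho^2/2}\,d\rho,\qquad a=|Y|,
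\]
is bounded by $C/\sqrt d$. Denote spherical means by a bar. The divergence theorem gives $\rho^{d-1}\bar H'(\rho)=\int_0^\rho a^{d-1}\overline{\Delta H}(a)\,da$. By Fubini's theorem,
\[
\int_0^\infty\bar HB'=-\int_0^\infty\bar H'B=-\int_0^\infty\overline{\Delta H}\,K_S\,\chi .
\]
For the last statement take $H=|Y|^2/d$. Then $\Delta H=2$, and the left side of the identity is $\int_0^w(g_{d/2+1}-g_{d/2})=-g_{d/2+1}(w)$.
\end{proof}

\subsection*{Gaussian coordinates}
Assume that $r\le n/2$ and that $n$ exceeds an absolute constant. Put
\[
d=r+1,\qquad u=\log V,\qquad\xi=\operatorname{sign}(u)\sqrt{e^u-1-u},\qquad Y=(N,\sqrt n\,\xi),\qquad h=N/\sqrt n .
\]
Then $W=|Y|^2/2$, and $u=U(\xi)$ for a smooth increasing diffeomorphism $U$ of $\R$. Under $Q_n$, the density of $Y$ with respect to $\gamma$ is proportional to $U'(\xi)$. So a law with density proportional to $\psi(h,u)$ with respect to $Q_n$ has a density $H\propto U'\psi$ with respect to $\gamma$, and
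\begin{equation}\label{lap}
n\,\frac{\Delta H}H=\frac{\Delta_h\psi+U'^2\psi_{uu}+3U''\psi_u}{\psi}+\frac{U'''}{U'} .
\end{equation}
Expansion at $0$ gives $U'(0)^2=2$ and $U''(0)=-2/3$. Put $c_0=U'''(0)/U'(0)$. Differentiating $e^U-1-U=\xi^2$ gives
\[
(V-1)U'=2\xi,\qquad(V-1)U''=2-VU'^2,\qquad(V-1)U'''=-VU'(U'^2+3U'').
\]
Thus $U'^2$, $U''$ and $U'''/U'$ are bounded as $V\to\infty$ and are $O(1/V)$ as $V\to0$. Each of them therefore differs from its value at $0$ by $O(|1-1/V|)$, on the whole line.

\subsection*{Three laws}
The law $Q_n$ corresponds to $\psi=1$, and $Q_{n-r}$ to $\psi=V^{-r/2}$. The third law, $P_t$, is the sampling law reweighted by the function $\varphi$ of \eqref{select}, where $t=\beta/\sigma$. Since $b/s=(t+h)/\sqrt V$, it corresponds to
\[
\psi=VD^{-p},\qquad D=V+\tfrac12|t+h|^2,\qquad p=\tfrac r2+1 .
\]
Direct differentiation gives
\[
\Delta_h\psi+2V\psi_{VV}=pVD^{-p-1}\{2(p+1)-r-4\}=0,
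\]
that is, $\Delta_h\psi=-2V^{-1}(\psi_{uu}-\psi_u)$. Moreover $\psi_u/\psi=1-pV/D\in[-r/2,1]$ and $|\psi_{uu}/\psi|\le2r^2$. For $P_t$, the first term of \eqref{lap} is therefore
\[
\Big(U'^2-\frac2V\Big)\frac{\psi_{uu}}\psi+\Big(3U''+\frac2V\Big)\frac{\psi_u}\psi=O\big(r^2|1-1/V|\big),
\]
uniformly in $t$ and $h$. Consequently, for each of the three laws $P$,
\[
n\,\Delta H/H=c_P+O\big(r^2|1-1/V|\big),
\]
where $c_P=c_0$ for $Q_n$ and $P_t$, and $c_P=c_0+r(r+2)/2$ for $Q_{n-r}$.

Put $\epsilon=r/n+n^{-1/2}$. For $n-r\le m\le n+2$, the inverse moments of $\chi^2_m$ give $\E_{Q_m}(1-1/V)^2=O(\epsilon^2)$. The bounds on $\psi_u/\psi$ show that the law of $V$ under $P_t$ lies between its laws under $Q_{n-r}$ and $Q_{n+2}$ in the likelihood ratio order. Treating the positive and negative parts of $1-1/V$ separately, we get $\E_P|1-1/V|=O(\epsilon)$ for all three laws. Lemma \ref{lem_stein} yields, uniformly in radial sets $S$ and in $t$,
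\begin{equation}\label{main}
P(S)-\gamma(S)=-\frac{c_P}n\,\E_PK_S+O(\delta\epsilon).
\end{equation}

\subsection*{The lower bound}
Write $\|P-P'\|$ for the supremum of $|P(S)-P'(S)|$ over radial sets. Subtract \eqref{main} for $Q_n$ from \eqref{main} for $P_t$. Since $K_S$ is radial and bounded,
\[
\|P_t-Q_n\|\le\frac Cn\,\|P_t-Q_n\|+C\delta\epsilon .
\]
So $\|P_t-Q_n\|=O(\delta\epsilon)$, and $P_t(W\le w)\ge F_n(w)-C\delta\epsilon$ for all $t$ and $w$. Lemmas \ref{lem_bet} and \ref{lem_mono} give
\begin{equation}\label{lowW}
\kappa^*\ge\kappa_J-C\delta\epsilon .
\end{equation}

\subsection*{The size of $\kappa_J$}
By \eqref{main}, $\|P-\gamma\|=O(\delta)$, so $\E_PK_S=\int K_S\,d\gamma+O(\delta/\sqrt d)$. Inserting this in \eqref{main} gives, uniformly in $w$,
\[
F_n(w)-F_{n-r}(w)=\frac{r(r+2)}{4n}\,g_{d/2+1}(w)+O(\delta^2+\delta\epsilon).
\]
Since $c(d/2)\asymp r^{-1/2}$, this proves for $\kappa_J$ the entry of the table for $\delta\to0$.

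Suppose that $\delta\to\delta_0\in(0,\infty)$. Then $r\to\infty$, $r/n\to0$ and $r/\sqrt n\to\infty$. Under $Q_n$ we have $n\xi^2=O_P(1)$. Under $Q_{n-r}$ we have $V=1-r/n+O_P(n^{-1/2})$, so that $n\xi^2=(1+o_P(1))\,r^2/(2n)$. Thus $(2W-r)/\sqrt{2r}$ converges to $\mathcal N(0,1)$ under the first law and to $\mathcal N(\delta_0/(2\sqrt2),1)$ under the second. The Kolmogorov distance between $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$, for $\mu>0$, is $2\Phi(\mu/2)-1$. This gives the second entry.

In both cases $\kappa_J\asymp\delta$ and $\epsilon\to0$. So \eqref{lowW} and part (1) imply $\kappa^*/\kappa_J\to1$.

\section*{Appendix 3: The pivot $R$ when $\delta$ is bounded, and Corollary \ref{cor_rel}}

Here $r=o(n)$. Put $\Sigma=|N|^2+nV$, $\omega=N/\sqrt\Sigma$ and $v=1-|\omega|^2$. Under $Q_m$, the vector $\omega$ is independent of $\Sigma$ and has density proportional to $v^{m/2-1}$ on the unit ball of $\R^r$. We have
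\[
R=\frac{|\omega|^2}v,\qquad\frac bs=\frac{t+\omega}{\sqrt v},\qquad\text{where now }t=\frac{\sqrt n\,\beta}{\sigma\sqrt\Sigma}.
\]
Fix $\eta\in(0,1)$ and $M=2/\eta$. Let $P$ be the sampling law of $\omega$ given $\Sigma$, reweighted by $\varphi_M$. Its density with respect to the law of $\omega$ under $Q_n$ is proportional to $\Psi=e^{r\Lambda}$, where
\[
\Lambda=(M-\tfrac12)\log v-M\log D,\qquad D=v+\frac{|t+\omega|^2}{2M}.
\]

\subsection*{A differential inequality}
Put $\lambda=1-v/D\in[0,1)$. We have $\nabla D=(t+\omega)/M-2\omega$ and $\Delta D=r(1/M-2)$. For $|\omega|\le1/2$, uniformly in $t$ and $r$, it follows that
\begin{align*}
|\nabla\Lambda|^2&=2M\lambda(1-\lambda)+O_M(|\omega|),\\
\Delta\Lambda&=-(2M-1)r\lambda+2\lambda(1-\lambda)+O_M(r|\omega|).
\end{align*}
Therefore
\[
\frac{\Delta\Psi}{r^2\Psi}=|\nabla\Lambda|^2+\frac{\Delta\Lambda}r\le3\lambda-2M\lambda^2+O_M(|\omega|)\le\frac9{8M}+O_M(|\omega|).
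\]
So there is $\rho_0\in(0,1/2]$, depending only on $\eta$, such that $\Delta\Psi\le\eta r^2\Psi$ for $|\omega|\le\rho_0$.

Let $\bar\Psi(\rho)$ be the spherical mean of $\Psi$; for $r=1$ this is its even part. On $(0,\rho_0]$,
\[
\big(\rho^{r-1}\bar\Psi'/\bar\Psi\big)'\le\rho^{r-1}\,\overline{\Delta\Psi}/\bar\Psi\le\eta r^2\rho^{r-1}.
\]
Hence $\bar\Psi'/\bar\Psi\le\eta r\rho$, and $\bar\Psi(\rho)(1-\rho^2)^{\eta r/2}$ is nonincreasing on this interval. Conditionally on $|\omega|\le\rho_0$, the variable $|\omega|$ is thus stochastically smaller under $P$ than under $Q_{n-\eta r}$.

\subsection*{The tail}
Regard $\varphi_M$ as a function of $\omega$. If $|\omega|<1$ and $|\omega'|\le1/2$, then $|t+\omega'|^2\le2|t+\omega|^2+8$, which gives $\varphi_M(\omega)\le C^{Mr}\varphi_M(\omega')$. Since $r=o(n)$, Chernoff bounds for $\chi^2$ variables show that
\[
P(|\omega|>\rho_0)\le C^{Mr}\,\frac{Q_{n-r}(|\omega|>\rho_0)}{Q_{n-r}(|\omega|\le1/2)}\le e^{-c_\eta n}
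\]
for large $n$, with $c_\eta>0$ independent of $t$. Combine this with the stochastic ordering and integrate over $\Sigma$. For all $\theta$ and $w$,
\begin{equation}\label{selR}
\frac{\E_\theta[\varphi_M\one\{R\le w\}]}{\E_\theta\varphi_M}\ge F_{n-\eta r}(w)-e^{-c_\eta n}.
\end{equation}

\subsection*{The size of $\kappa_J$}
Let $f$ be the density of $\log\chi^2_r$. Its maximum is $f^*=f(\log r)=\frac r2c(\frac r2)\asymp\sqrt r$, and
\[
f(\log r+a)=f^*\exp\{-\tfrac r2(e^a-1-a)\}.
\]
For $2<m<n$, write $\chi^2_n$ as the sum of $\chi^2_m$ and an independent $\chi^2_{n-m}$. Then
\begin{equation}\label{couple}
F_n(w)-F_m(w)=\E\int_{\log(w\chi^2_m)}^{\log(w\chi^2_n)}f\ \le\ f^*\,\E\frac{\chi^2_{n-m}}{\chi^2_m}=f^*\,\frac{n-m}{m-2}.
\end{equation}

Suppose that $\delta\to0$, and take $m=n-r$ and $w=r/n$. Both limits of integration are $\log r+o_P(r^{-1/2})$, so the integrand is $(1+o_P(1))f^*$. The length of the interval is $(1+o_P(1))\chi^2_r/n$. Fatou's lemma and the upper bound in \eqref{couple} give $\kappa_J\sim f^*r/n$, which is the entry of the table.

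If $\delta\to\delta_0\in(0,\infty)$, then $nR=|N|^2/V$ shows that $(nR-r)/\sqrt{2r}$ converges to $\mathcal N(0,1)$ under $Q_n$ and to $\mathcal N(\delta_0/\sqrt2,1)$ under $Q_{n-r}$. This gives the second entry.

By \eqref{couple}, $F_{n-\eta r}\ge F_n-C\eta\delta$. So \eqref{selR} and Lemma \ref{lem_bet} give
\[
\kappa^*\ge\kappa_J-C\eta\delta-e^{-c_\eta n}.
\]
In both cases $\kappa_J\asymp\delta\ge1/n$. As $\eta$ is arbitrary, $\kappa^*/\kappa_J\to1$.

\begin{proof}[Proof of Corollary \ref{cor_rel}]
Suppose that a selection guarantees conditional coverage $\ell$. Lemma \ref{lem_bet}, applied to $\pi_\eta$, and \eqref{upper} give $\ell\le F_n(w_n)$. This is the upper bound. For fixed $r$, \eqref{selR} and \eqref{couple} show that $B_n=F_n(w_n)-F_{n-r}(w_n)+o(1/n)$. Finally $nw_n\to q$, $f$ is bounded and continuous, and $n\log(\chi^2_n/\chi^2_{n-r})$ is bounded in $L^2$ for large $n$. So \eqref{couple} gives $nB_n\to rf(\log q)$, which is the stated limit.
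\end{proof}

\section*{Appendix 4: The case $\delta\to\infty$ and the end of the proof of Theorem \ref{th_lin}}

Let $\pi$ be any proper prior, and put $m(x)=\int e^{-W(x,\theta)}\pi(d\theta)$. This function is continuous, with values in $(0,1]$, and the posterior is $e^{-W(x,\theta)}\pi(d\theta)/m(x)$. The set where $m>\frac12\sup m$ is open and nonempty, so it has positive marginal probability. Fix $x=(b,s)$ in this set. For every other dataset $x'$,
\begin{equation}\label{mode}
\E\big[e^{W(x,\theta)-W(x',\theta)}\,\big|\,x\big]=m(x')/m(x)\le2 .
\end{equation}

First take $x'=(b,s\sqrt a)$ with $a=1\pm n^{-1/2}$ and $n\ge4$. The exponent in \eqref{mode} is
\[
\tfrac n2\{\log a-(a-1)V\}\ge-\tfrac12\mp\tfrac12\sqrt n\,(V-1).
\]
Hence $\E[e^{\sqrt n|V-1|/2}\,|\,x]\le C$.

Next take $x'=(b+r^{-1/4}n^{-1/2}s\,\zeta,\ s)$ and average \eqref{mode} over $\zeta\sim\mathcal N(0,I_r)$. With $a=V/\sqrt r$, the averaged integrand is
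\[
(1+a)^{-r/2}\exp\Big\{\frac{a|N|^2}{2(1+a)}\Big\}\ge\exp\Big\{\frac{a}{2(1+a)}\big(|N|^2-r(1+a)\big)\Big\}.
\]
Markov's inequality gives, for $z>0$,
\[
\Pr\big(|N|^2\ge r+(2+z)\sqrt r,\ \tfrac12\le V\le2\,\big|\,x\big)\le2e^{-z/6}.
\]
Under the posterior we therefore have $V=1+O_P(n^{-1/2})$ and $|N|^2\le r+O_P(\sqrt r)$, uniformly in $\pi$ and in the chosen $x$. Consequently both $2W$ and $nR$ are at most $r+O_P(\sqrt r)$.

Now let $\delta\to\infty$. Under the sampling law, $V$ has mean $1-r/n$ and variance at most $2/n$. As $r/\sqrt n\to\infty$, we have $V\le1-r/(2n)$ with probability tending to one. On this event,
\[
2W\ge|N|^2+\frac{r^2}{8n},\qquad nR\ge|N|^2\Big(1+\frac r{2n}\Big).
\]
So both $2W$ and $nR$ are at least $r+\delta\sqrt r/8-O_P(\sqrt r)$. Choose the null value so that the observed value of $2W$, or of $nR$, is $r+\delta\sqrt r/16$. Then $\PLR\to1$ and $\pval\to0$, uniformly in $\pi$. Thus $\kappa^*\to1$, and $\kappa_J\to1$ by part (1).

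This completes part (3). Every sequence of pairs $(n,r)$ with $n\to\infty$ has a subsequence along which $\delta$ converges in $[0,\infty]$. We have shown that $\kappa^*/\kappa_J\to1$ along each such subsequence, which proves part (2). \qed

\section*{Appendix 5: Proof of Theorem \ref{th_group}}

\subsection*{Polynomial growth}
Let $\pi_\eta$ have density proportional to $e^{-\eta|\theta|}$ with respect to right Haar measure. It is proper for every $\eta>0$. Under the right Haar prior, the posterior law of $z=\theta^{-1}x$ is the law of $Z$ (Stein, 1965; Smith and Ferrari, 2014). Under $\pi_\eta$, this law is reweighted by $\exp\{\eta|x|-\eta|xz^{-1}|\}$, which lies between $e^{-\eta|z|}$ and $e^{\eta|z|}$. The total variation distance between the two laws is therefore at most $\E e^{\eta|Z|}-1$, for every $x$. This tends to $0$ with $\eta$.

\subsection*{The other groups}
We use the following theorem of Jenkins (1973). A connected Lie group that does not have polynomial growth contains a free subsemigroup on two generators $a,b$ which is uniformly discrete. This means that there is a neighbourhood $O$ of the identity such that the sets $sO$, for $s$ in the subsemigroup, are pairwise disjoint. (The side of the translation is immaterial, as one may pass to inverses.)

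Replacing $a,b$ by $ab,ba$, we may assume that the modular function takes the same value $D$ at both generators. Let $S_j$ be the set of the $2^j$ words of length $j$, and let $\mu_j$ be the uniform law on $S_j$. Then $\mu_j*\mu_l=\mu_{j+l}$.

Fix $\varepsilon\in(0,1/2)$. Choose $j$ so that $2^j>\varepsilon^{-2}$ and $(1-\varepsilon)(2D)^{-j}\ne\varepsilon$. Let $K$ be a compact neighbourhood of the identity, so small that $K$ and the sets $Ks$, $s\in S_j$, are pairwise disjoint. Let $Z_0$ have a density $q_0$ on $K$ that is nearly constant and such that $q_0(Z_0)$ has a continuous law. A slightly tilted affine function of one local coordinate will do.

Let $Z=Z_0$ with probability $\varepsilon$. Otherwise let $Z=Z_0s$, with $s\sim\mu_j$ independent of $Z_0$. The density $q$ of $Z$ is $\varepsilon q_0(z)$ on $K$ and $(1-\varepsilon)(2D)^{-j}q_0(zs^{-1})$ on $Ks$. The model is regular, and $q$ is bounded with compact support. If $q_0$ is close enough to a constant, the two ranges of values of $q$ are separated. The event $\{\theta^{-1}X\in K\}$ is then almost surely of the form $\{T\le w\}$ or $\{T>w\}$. Its sampling probability is $\varepsilon$.

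Let $\pi$ be proper, and suppose that the posterior probability of this event is almost surely at most $1-\varepsilon$. Let $\nu$ be the law of $\theta Z_0$ when $\theta\sim\pi$. The marginal law of $X$ is $\varepsilon\nu+(1-\varepsilon)\nu*\mu_j$, so our supposition reads
\[
\varepsilon\nu\le(1-\varepsilon)\{\varepsilon\nu+(1-\varepsilon)\nu*\mu_j\}.
\]
It implies $\nu\le\varepsilon^{-2}\nu*\mu_j$, and by iteration $\nu\le\varepsilon^{-2l}\nu*\mu_{jl}$ for every $l\ge1$.

Let $E$ be a Borel set with $E^{-1}E\subset O$. For any $g\in\G$, at most one word $s$ satisfies $gs\in E$, since two such words would have $s^{-1}s'\in O$. Hence $\nu*\mu_{jl}(E)\le2^{-jl}$, and
\[
\nu(E)\le(\varepsilon^{-2}2^{-j})^l\longrightarrow0\qquad(l\to\infty).
\]
Countably many such sets cover $\G$, which contradicts $\nu(\G)=1$.

The posterior probability of the event therefore exceeds $1-\varepsilon$ on a set of positive marginal probability. By \eqref{gap}, $\kappa(\pi)\ge1-2\varepsilon$. As $\varepsilon$ is arbitrary, the theorem follows. \qed

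\end{document}
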